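# Deciding Semantically Guarded Ontology-Mediated Queries via Containment

Claude

*Autonomous unpublished manuscript*

## Abstract

Evaluating ontology-mediated queries (OMQs) based on arbitrary tuple-generating dependencies (tgds) is undecidable. It becomes decidable if the OMQ happens to be equivalent to a union of conjunctive queries over databases that may use all of its predicates. We show, for constant-free tgds, that equivalence to a *guarded OMQ* in the same sense suffices. The tgds need not satisfy any syntactic condition, and the guarded OMQ is not given to the algorithm. This single semantic criterion covers guarded, sticky and non-recursive OMQs. It extends to frontier-guarded tgds, the guarded fragment and nested guarded queries. The key step is that one containment test between guarded OMQs verifies an invariant of an arbitrary tgd. We also establish limits. The equivalent guarded OMQ cannot be computed, and containment between such OMQs is undecidable. Evaluation is undecidable if the promised equivalent is only a linear Datalog program, or only a monadic second-order sentence.

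## 1. Introduction

**Motivation and goals.** An ontology-mediated query $Q=(\mathbf S,\Sigma,q)$ asks whether a database over $\mathbf S$, together with a set $\Sigma$ of tgds, entails a union of conjunctive queries (UCQ) $q$. Guardedness, stickiness and non-recursiveness of $\Sigma$ each make this problem decidable, and the usual proofs have little in common.

Barceló, Berger and Pieris [3] studied *containment* for these three families. They asked which classes of tgds guarantee decidability, and how containment relates to evaluation. They showed that evaluation for a language reduces to containment for that language, and that containment of guarded OMQs is 2ExpTime-complete.

Our goal is to show that their containment theorem decides much more than guarded OMQs. It decides evaluation for all OMQs whose *meaning* is guarded, however their rules are written.

**The context.** The *completion* of $Q$ is obtained by allowing every predicate of $\Sigma$ and $q$ in the database. Suppose that we are promised that the completion is expressible in some query language, but are not told how. Two cases are known.

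*UCQs.* Backward chaining finds the rewriting whenever it exists [1, 13], so evaluation is decidable. By Rossman's theorem [17], the same holds for first-order logic. This explains sticky and non-recursive tgds, but not guarded ones.

*Datalog.* This language covers all three families. However, Carral, Larroque and Thomazo [9] proved that evaluation is undecidable under this promise.

To our knowledge, no decidability result was known for a recursive language between the two. The other general route to decidability searches for a countermodel that is finite, or has finite treewidth or clique-width [1, 11]. We show that this route does not subsume ours.

| Completion is expressible in | Evaluation | Containment in a guarded OMQ | Rewriting computable |
|---|---|---|---|
| UCQs, first-order logic | decidable [1, 13] | decidable [3] | yes [13] |
| Guarded, frontier-guarded or guarded-fragment OMQs | **decidable** | **decidable** | **no** |
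| Nested guarded queries | **decidable** | **decidable** | **no** |
| Linear Datalog | **undecidable** | **undecidable** | **no** |
| Monadic second-order logic | **undecidable** | **undecidable** | **no** |

*Table 1: OMQs with arbitrary constant-free tgds, under a promise on their completion. Bold entries are proved here.*

**Our contributions.** The results are collected in Table 1.

*From containment to evaluation.* One algorithm evaluates every OMQ whose completion is equivalent to a guarded OMQ (Theorem 2). It certifies negative answers by *invariants*: queries that are implied by $q$ and that no chase step can turn from false to true. Enumerating invariants is a known method in verification, used by Pachl for communicating automata [16] and by Leroux for vector addition systems [14]. Here the difficulty is to check an invariant against a rule with an arbitrary body, over all databases. We place the match of the body in a fresh database relation. This replaces the rule by rules with a single body atom, and turns the check into guarded containment.

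The method extends to larger languages. With the guarded fragment, the same algorithm also handles every finitely controllable set of tgds. With nested guarded queries [8], it handles an OMQ that has neither a UCQ rewriting nor a countermodel of finite clique-width.

*Rewritings.* For UCQs, decidability comes from computing the rewriting. Here this is impossible, even when the rewriting is a regular path query (Theorem 9). Containment between semantically guarded OMQs is undecidable as well. The two causes of undecidability identified in [3] are undecidable evaluation and the power of Datalog, and this class has neither.

*Limits.* Decidability fails for two natural languages with undecidable containment. For linear Datalog (Theorem 10), this sharpens [9] with a short proof. For monadic second-order logic (Theorem 11), it shows that the first-order criterion does not extend to the logic usually associated with guardedness.

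**Discussion on applicability.** Like UCQ rewritability, our criterion is a promise, which the algorithm does not test. The algorithm never gives a wrong answer, but it may diverge outside the promise. If a bound on the size of the guarded equivalent is supplied in unary, then evaluation and containment are 2ExpTime-complete, as for guarded OMQs (Theorem 6).

**Organization.** Section 2 fixes notation, and Section 3 introduces the promise and invariants. Section 4 contains the decidability results. Section 5 treats rewritings, Section 6 treats the limits, and Section 7 concludes. The two longest proofs are in the appendix.

## 2. Preliminaries

**Databases and queries.** An $\mathbf S$-*database* is a finite set of facts over the schema $\mathbf S$. Rules and queries contain no constants, so homomorphisms may move all elements. A *query* over $\mathbf S$ is a property of $\mathbf S$-databases that is preserved under homomorphisms. We write $D\models P$ if $D$ has the property $P$, and $P_1\subseteq P_2$ if $P_1$ implies $P_2$.

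**Tgds and the chase.** A tgd $\sigma$ has the form $\varphi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$, where $\varphi$ and $\psi$ are conjunctions of atoms and $\bar x$ lists all variables of the *body* $\varphi$. The body may be empty. The tgd is *guarded* if its body is empty or some body atom contains all of $\bar x$. It is *frontier-guarded* if the same holds for those variables of $\bar x$ that occur in $\psi$.

A *chase step* $D\xrightarrow{\sigma}D'$ picks $\bar a$ with $\varphi(\bar a)\subseteq D$ and sets $D'=D\cup\psi(\bar a,\bar n)$, for distinct fresh elements $\bar n$. *The chase* of $D$ is the limit of a sequence in which every applicable step is eventually taken.

**Ontology-mediated queries.** An OMQ is a triple $Q=(\mathbf S,\Sigma,q)$, where $q$ is a Boolean UCQ. Unless stated otherwise, $\Sigma$ is a finite set of tgds. For an $\mathbf S$-database $D$, we have $D\not\models Q$ iff $D$ maps homomorphically to a *countermodel*, that is, a model of $\Sigma$ in which $q$ is false. For tgds, it is standard that $D\models Q$ iff finitely many chase steps lead from $D$ to a database that satisfies $q$.

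Answer variables need no separate treatment. One replaces $q(\bar x)$ by $\exists\bar x\,(q(\bar x)\wedge C(\bar x))$ for a fresh data predicate $C$. This preserves containment and equivalence, and a candidate answer $\bar c$ is tested by adding the fact $C(\bar c)$.

**Query languages.** A *query language* is a recursively enumerable set of finite descriptions of queries, with decidable evaluation. We use the following four.

- $(\mathbb G,\mathbb{UCQ})$ consists of the OMQs with guarded tgds. Evaluation and containment are 2ExpTime-complete; see [3, Propositions 1 and 9, Theorem 20].
- $(\mathbb{FG},\mathbb{UCQ})$ consists of the OMQs with frontier-guarded tgds. They can be effectively rewritten into frontier-guarded Datalog [2], which has decidable containment [8].
- $(\mathbb{GF},\mathbb{UCQ})$ consists of the OMQs whose ontology is a sentence of the equality-free guarded fragment. They translate effectively into complements of guarded monotone SNP sentences [5], for which containment is decidable [4].
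- $\mathbb{GQ}^+$ consists of the *nested guarded queries* [8]. These are frontier-guarded Datalog programs with parameters, which may call such programs as subqueries. They include unions of conjunctive two-way regular path queries.

Each of the four effectively contains the guarded OMQs.

*Guarded second-order logic* (GSO) extends monadic second-order logic (MSO) by quantification over sets of facts. Given a GSO sentence and a number $k$, it is decidable whether the sentence holds in some database of treewidth at most $k$ [10].

## 3. Semantic Membership: The Basics

### 3.1 The Promise

**Definition 1.** The *completion* of $Q=(\mathbf S,\Sigma,q)$ is $Q^+=(\mathbf S^+,\Sigma,q)$, where $\mathbf S^+$ extends $\mathbf S$ by all predicates of $\Sigma$ and $q$. For a query language $\mathbb O$, the class $\mathrm{Sem}(\mathbb O)$ consists of the OMQs $Q$, with arbitrary tgds, such that $Q^+$ is equivalent to a member of $\mathbb O$. The members of $\mathrm{Sem}((\mathbb G,\mathbb{UCQ}))$ are called *semantically guarded*.

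We study the following problem.

> PROBLEM: $\mathsf{Eval}(\mathrm{Sem}(\mathbb O))$
> INPUT: An OMQ $Q\in\mathrm{Sem}(\mathbb O)$ and a database $D$ over its data schema.
> QUESTION: Does $D\models Q$?

Containment problems $\mathsf{Cont}(\cdot,\cdot)$ are defined analogously. Such a problem is *decidable* if some algorithm halts with the correct answer on all inputs that satisfy the promise. The equivalent member of $\mathbb O$ is not part of the input.

The promise has to concern the completion. If $\mathbf S$ shares no predicate with $\Sigma$ and $q$, then $Q$ is equivalent to *true* or to *false*. Deciding which is the general entailment problem, because a tgd with empty body can supply any database.

Guarded OMQs are semantically guarded. So are sticky and non-recursive OMQs, since their completions are UCQ rewritable [3].

**Example 1.** Let $\Sigma$ say that $R$ is transitive, dense and confluent:
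$$R(x,y),R(y,z)\to R(x,z),\qquad R(x,y)\to\exists z\,R(x,z),R(z,y),$$
$$R(x,y),R(x,z)\to\exists w\,R(y,w),R(z,w).$$
Let $q=\exists x\exists y\,(A(x)\wedge R(x,y)\wedge B(y))$. The set $\Sigma$ is not guarded, sticky or non-recursive. The completion asks for a nonempty $R$-path from $A$ to $B$, because no rule creates such a path where there was none. This query is guarded, but it is not UCQ rewritable.

### 3.2 Invariants

The argument in Example 1 has the following general form.

**Definition 2.** A query $P$ is *stable* under a tgd $\sigma$ over its schema if $D\xrightarrow{\sigma}D'$ and $D'\models P$ imply $D\models P$. An *invariant* of $Q=(\mathbf S,\Sigma,q)$ is a query $P$ over $\mathbf S^+$ such that $q\subseteq P$ and $P$ is stable under every tgd of $\Sigma$.

**Lemma 1.** *The completion $Q^+$ is an invariant of $Q$, and it is contained in every invariant of $Q$.*

*Proof.* Clearly $q\subseteq Q^+$. If $D\xrightarrow{\sigma}D'$ with $\sigma\in\Sigma$, then a chase sequence from $D'$ to a match of $q$ extends to one from $D$. So $Q^+$ is stable.

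Now let $P$ be an invariant and let $D\models Q^+$. Take a finite chase sequence from $D$ whose last database satisfies $q$. That database satisfies $P$. By stability, so do all earlier ones. ∎

### 3.3 Plan of Attack

- In Section 4, we show that invariants can be recognized. Under the promise, the least invariant appears in their enumeration, which gives decidability.
- In Section 5, we show that one cannot tell when it has appeared.
- In Section 6, we show that for linear Datalog and MSO no method decides evaluation.

## 4. From Containment to Evaluation

Call a query language $\mathbb O$ *testable* if the following are decidable:

1. whether a given $P\in\mathbb O$ is stable under a given tgd;
2. whether $P_1\subseteq P_2$ holds on the $\mathbf S$-databases, given $P_1,P_2\in\mathbb O$ and a common subschema $\mathbf S$ of their schemas.

Our main result is the following.

**Theorem 2.** *If $\mathbb O$ is testable, then $\mathsf{Eval}(\mathrm{Sem}(\mathbb O))$ and $\mathsf{Cont}(\mathrm{Sem}(\mathbb O),\mathbb O)$ are decidable. The languages $(\mathbb G,\mathbb{UCQ})$, $(\mathbb{FG},\mathbb{UCQ})$, $(\mathbb{GF},\mathbb{UCQ})$ and $\mathbb{GQ}^+$ are testable.*

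### 4.1 Testing Stability

Let $P=(\mathbf S,\Gamma,p)$ be an OMQ, where $\Gamma$ may be any equality-free first-order ontology. Let $\sigma$ be a tgd $\varphi(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)$ over $\mathbf S$.

Adding $\sigma$ to $\Gamma$ would destroy guardedness. But stability does not require us to *find* a match of $\varphi$, since the database can name one. Take a fresh predicate $T$, with a dummy argument if $\bar x$ is empty, and define
$$P_{\mathrm{before}}=\big(\mathbf S\cup\{T\},\ \Gamma\cup\{T(\bar x)\to\varphi(\bar x)\},\ p\big),$$
$$P_{\mathrm{after}}=\big(\mathbf S\cup\{T\},\ \Gamma\cup\{T(\bar x)\to\varphi(\bar x),\ \ T(\bar x)\to\exists\bar z\,\psi(\bar x,\bar z)\},\ p\big).$$
The new rules have one body atom, whatever the shape of $\sigma$.

**Proposition 3.** *$P$ is stable under $\sigma$ iff $P_{\mathrm{after}}\subseteq P_{\mathrm{before}}$.*

*Proof.* Let $E$ be a database over $\mathbf S\cup\{T\}$. Let $E_0$ consist of the $\mathbf S$-facts of $E$ and the facts $\varphi(\bar a)$ for all $T(\bar a)\in E$. Let $E_1$ extend $E_0$ by $\psi(\bar a,\bar n_{\bar a})$ for all $T(\bar a)\in E$, with fresh elements $\bar n_{\bar a}$. We claim that
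$$E\models P_{\mathrm{before}}\iff E_0\models P,\qquad\quad E\models P_{\mathrm{after}}\iff E_1\models P.$$

A homomorphism from $E$ to a countermodel of $P_{\mathrm{after}}$ extends to $E_1$, because the countermodel satisfies the two new rules. Conversely, let $h$ map $E_1$ to a countermodel of $P$. Extend $h$ arbitrarily to dummy arguments, and interpret $T$ by the images of the $T$-facts of $E$. The new rules then hold. As $T$ occurs in neither $\Gamma$ nor $p$, we obtain a countermodel of $P_{\mathrm{after}}$ to which $E$ maps. The argument for $E_0$ is the same.

Suppose that $P$ is stable. Since $E_1$ arises from $E_0$ by finitely many $\sigma$-steps, $E_1\models P$ implies $E_0\models P$. Hence the containment holds.

Conversely, suppose that the containment holds, and let $D\xrightarrow{\sigma}D'$ use the tuple $\bar a$. For $E=D\cup\{T(\bar a)\}$ we have $E_0=D$ and $E_1\cong D'$. So $D'\models P$ implies $D\models P$. ∎

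For guarded OMQs, stability is also as hard as containment. Given $Q_1$ and $Q_2$, take fresh unary data predicates $A$ and $B$. The query $(Q_1\wedge\exists x\,A(x))\vee Q_2$ is again a guarded OMQ, obtained by letting the two ontologies work on separate copies of the data. It is stable under $B(x)\to A(x)$ iff $Q_1\subseteq Q_2$.

The next test requires no closure property of the language.

**Proposition 4.** *Suppose that from each $P\in\mathbb O$ one can compute an equivalent Datalog program and an equivalent GSO sentence. Then $\mathbb O$ is testable.*

*Proof.* Let $k$ be the largest number of variables in a rule of the program for $P$. Every database that satisfies $P$ receives a homomorphism from an expansion of the program. This expansion is a database of treewidth at most $k$ that satisfies $P$. So if $P\subseteq P_2$ fails on an $\mathbf S$-database, then it fails on one of treewidth at most $k$. This is decidable by [10].

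For stability, suppose that $D\xrightarrow{\sigma}D'=D\cup\psi(\bar a,\bar n)$, with $D'\models P$ and $D\not\models P$. Let $K$ be the set of elements of $\bar a$ and $\bar n$. Take a database $E\models P$ of treewidth at most $k$, with no element in $K$, and a homomorphism $h:E\to D'$. Put $g(e)=h(e)$ if $h(e)\in K$, and $g(e)=e$ otherwise. Define
$$F=\varphi(\bar a)\cup\{g(\alpha)\mid\alpha\in E,\ h(\alpha)\in D\},\qquad F'=F\cup\psi(\bar a,\bar n).$$

The elements $\bar n$ do not occur in $F$, so $F\xrightarrow{\sigma}F'$. The database $F$ maps to $D$, by the identity on $\bar a$ and by $h$ elsewhere. Hence $F\not\models P$. If $\alpha\in E$ and $h(\alpha)\notin D$, then $g(\alpha)=h(\alpha)\in\psi(\bar a,\bar n)$. Thus $g$ maps $E$ to $F'$, and $F'\models P$. Finally, $F'$ has treewidth at most $k+|K|$, and $|K|$ is at most the number of variables of $\sigma$.

It remains to look for such an $F'$. A GSO sentence can say that a database satisfies $P$ and arises by a $\sigma$-step from a subset of its facts that does not satisfy $P$. It does so by quantifying over $\bar a$, $\bar n$ and that subset. We apply [10] again. ∎

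### 4.2 The Algorithm

*Proof of Theorem 2.* The three OMQ languages have decidable containment. They are closed under restricting the data schema and under adding tgds with one body atom. (In the guarded fragment, an existential head is first given a fresh guard atom.) So they are testable by Proposition 3.

Nested guarded queries translate into Datalog [8]. They also translate into GSO: once the parameters are fixed, each intensional predicate is a set of guarded tuples, so the least fixpoint can be defined by universal second-order quantification. Thus Proposition 4 applies.

Now let $\mathbb O$ be testable. We can decide whether $P\in\mathbb O$ is an invariant of $Q=(\mathbf S,\Sigma,q)$. Indeed, stability is decidable, and $q\subseteq P$ holds iff $P$ is true on every disjunct of $q$, viewed as a database. To decide whether $D\models Q$, interleave two searches:

1. Enumerate the finite chase sequences from $D$. Accept if one of them reaches a match of $q$.
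2. Enumerate the invariants $P\in\mathbb O$ of $Q$. Reject if $D\not\models P$ for one of them.

Both answers are correct by Lemma 1. If $D\models Q$, the first search succeeds. If $D\not\models Q$ and $Q\in\mathrm{Sem}(\mathbb O)$, the second search succeeds, at the latest when it reaches a query equivalent to $Q^+$.

To decide whether $Q\subseteq Q_2$ for $Q_2\in\mathbb O$, interleave the following:

1. Search for an $\mathbf S$-database $D\not\models Q_2$ and a chase sequence from $D$ to a match of $q$. Reject if they are found.
2. Search for an invariant $P\in\mathbb O$ of $Q$ with $P\subseteq Q_2$ on the $\mathbf S$-databases. Accept if one is found.

Correctness and termination follow in the same way. ∎

A set of tgds is *finitely controllable* if, for every database and UCQ, the existence of a countermodel implies the existence of a finite one. Finite countermodels are a special case of invariants.

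**Corollary 5.** *For $\mathbb O=(\mathbb{GF},\mathbb{UCQ})$, the evaluation algorithm halts on all semantically guarded OMQs, and also on all OMQs with a finitely controllable set of tgds.*

*Proof.* Only the second claim needs proof. Let $D$ map to a finite countermodel $M$, and let $P_M$ hold in the databases that do not map to $M$. Then $q\subseteq P_M$ and $D\not\models P_M$. Since $M\models\Sigma$, a homomorphism to $M$ extends along every chase step, so $P_M$ is stable.

To express $P_M$, take a unary predicate $C_b$ for each element $b$ of $M$. Use the guarded sentences $\forall\bar x\,(R(\bar x)\to\bigvee_{\bar b\in R^M}\bigwedge_iC_{b_i}(x_i))$ for $R\in\mathbf S^+$, and the UCQ $\bigvee_{b\ne b'}\exists x\,(C_b(x)\wedge C_{b'}(x))$. ∎

### 4.3 Complexity

**Theorem 6.** *Suppose that $Q$ is given with a number $n$ in unary such that $Q^+$ is equivalent to a guarded OMQ of size at most $n$. Then such an OMQ can be computed in double-exponential time. Evaluation and containment for OMQs given in this way are 2ExpTime-complete.*

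*Proof.* Up to renaming, there are exponentially many guarded OMQs of size at most $n$ with data schema $\mathbf S^+$. Select the invariants of $Q$ among them, using Proposition 3. Return one that is contained in all selected queries. By the promise and Lemma 1, such a query exists and is equivalent to $Q^+$.

This takes exponentially many guarded containment tests of polynomial size. The upper bounds now follow from those for guarded OMQs. So do the lower bounds, since the completion of a guarded OMQ is guarded. ∎

### 4.4 Beyond Countermodels of Finite Width

The following set $\Sigma_{\mathrm{pt}}$ generates points with three coordinates. It uses a unary predicate $\mathit{Pt}$ and ordinary binary predicates $<_i$ and $\le_i$, for $i\in\{1,2,3\}$.

- (P1) $\top\to\exists u\,\mathit{Pt}(u)$.
- (P2) $\mathit{Pt}(u)\to\exists v\,\big(\mathit{Pt}(v)\wedge\bigwedge_i u<_iv\big)$.
- (P3) $\mathit{Pt}(u_1),\mathit{Pt}(u_2),\mathit{Pt}(u_3)\to\exists v\,\big(\mathit{Pt}(v)\wedge\bigwedge_i(u_i\le_iv\wedge v\le_iu_i)\big)$.
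- (P4) For each $i$, the four rules
$$x<_iy\to x\le_iy,\qquad x\le_iy,\ y\le_iz\to x\le_iz,$$
$$x\le_iy,\ y<_iz\to x<_iz,\qquad x<_iy,\ y\le_iz\to x<_iz.$$

Let $q_{\mathrm{err}}=\bigvee_i\exists x\,(x<_ix)$.

**Proposition 7.** *The OMQ formed by $\Sigma_{\mathrm{pt}}$ and $q_{\mathrm{err}}$, over all their predicates, belongs to $\mathrm{Sem}(\mathbb{GQ}^+)$. It is not UCQ rewritable, and it has no countermodel of finite treewidth or finite clique-width.*

The proof is in the appendix. The OMQ asks for a directed cycle through a strict edge, while every countermodel defines arbitrarily large grids.

## 5. Computing the Rewriting

The bound $n$ in Theorem 6 cannot be dropped. To show this, we encode word rewriting by tgds.

### 5.1 Path Rules

View the letters of an alphabet $\Delta$ as binary predicates, and let $A$ and $B$ be unary. For a nonempty word $w$, let $w(x,y)$ be the conjunction of atoms that describes a directed path from $x$ to $y$ labeled $w$. For $L\subseteq\Delta^*$, the *path query* $P_L$ asks for a directed walk, possibly empty, from an $A$-element to a $B$-element with label in $L$. If $L$ is regular, then $P_L$ is a guarded OMQ, with one unary predicate for each state of an automaton.

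A *system* $\mathcal R$ consists of a nonempty start word $w_0$ and finitely many rules $\ell\Rightarrow r$, with $\ell$ and $r$ nonempty. A *lossy* system may in addition delete any letter at any time. Let $L(\mathcal R)$ be the set of all words reachable from $w_0$.

The OMQ $Q_{\mathcal R}$ has data schema $\Delta\cup\{A,B\}$. Its query is the existential closure of $A(x)\wedge w_0(x,y)\wedge B(y)$. For each rule $\ell\Rightarrow r$, it has the tgd $r(x,y)\to\ell(x,y)$, in which the inner variables of the head are existentially quantified. If $\mathcal R$ is lossy, it also has tgds that derive $a(u,u)$ for every letter $a$ and every argument $u$ of a fact.

**Lemma 8.** *$Q_{\mathcal R}$ is equivalent to $P_{L(\mathcal R)}$.*

*Proof.* Let $L=L(\mathcal R)$. Suppose that $w'$ arises from $w$ by one rule or one deletion. A database with a walk from $A$ to $B$ labeled $w'$ has, after one chase step, such a walk labeled $w$. By induction, $P_L\subseteq Q_{\mathcal R}$.

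For the converse, we show that $P_L$ is an invariant. It contains the query of $Q_{\mathcal R}$, as $w_0\in L$. Consider a step for $\ell\Rightarrow r$, and a walk from $A$ to $B$ after that step, with label in $L$. Each fresh element has one incoming edge, one outgoing edge, and neither $A$ nor $B$. So the walk uses the new facts only in complete passes along the new $\ell$-path. Replace each pass by the old $r$-walk. This rewrites the label by $\ell\Rightarrow r$, so the label stays in $L$. After a step that adds a loop, we omit the uses of that loop, which deletes letters. ∎

### 5.2 Non-Computability

**Theorem 9.** *There is a fixed guarded OMQ $Q_0$ for which it is undecidable whether $Q_0\subseteq Q$, given a semantically guarded OMQ $Q$. Consequently, for none of the four languages of Theorem 2 can an equivalent member be computed from a semantically guarded OMQ. Both claims hold even if $Q^+$ is promised to be a regular path query.*

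*Proof.* We adapt the space-budget technique used by Mayr for lossy machines [15]. Let $M$ be a deterministic Turing machine with initial state $s_0$, started on a blank one-way infinite tape. It is undecidable whether $M$ visits infinitely many cells.

Let $\Box$ be the blank symbol, let $\vdash$, $\dashv$ and $\rho$ be new letters, and put $c_n={\vdash}\,s_0\,\Box^n\,{\dashv}$. The lossy system $\mathcal R$ has start word $c_0$ and the following rules, where $a,b,c$ are tape symbols and $s,s'$ are states.

1. $sa\Rightarrow bs'$ if $M$, reading $a$ in state $s$, writes $b$, enters $s'$ and moves right. If it moves left instead, $csa\Rightarrow s'cb$ for every $c$.
2. $s{\dashv}\Rightarrow\rho{\dashv}$ for every $s$.
3. $a\rho\Rightarrow\rho\Box$ for every $a$.
4. ${\vdash}\rho\Rightarrow{\vdash}s_0\Box$.

Thus, when $M$ runs out of space, the tape is erased and $M$ restarts with one more cell. The language $L=L(\mathcal R)$ is closed under deleting letters, so it is regular by the Higman–Haines theorem [12]. By Lemma 8, $Q_{\mathcal R}$ is equivalent to a regular path query.

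If $M$ visits infinitely many cells, then $c_{n+1}$ is reachable from $c_n$ for every $n$. So $L$ contains every $c_n$.

Suppose instead that $M$ stays within its first $n$ cells. We claim that no word of $L$ is longer than $n+3$. Every word of $L$ is obtained by deleting letters from a word ${\vdash}\,u\,t\,v\,{\dashv}$, where $u$ and $v$ are tape words, $t$ is a state or $\rho$, and $v\in\Box^*$ if $t=\rho$. Only rule 4 increases the length.

Take a derivation that exceeds length $n+3$ for the first time in its last step. This step applies rule 4 to a word of length $n+3$. Let $w$ be the latest earlier word that is $c_0$ or results from rule 4. Then $w$ is some $c_m$, possibly without its final letter. From $w$ until the last step, the length does not increase. So it equals $n+3$ throughout, and no letter is deleted. Since $\rho$ appears after $w$, rule 2 is used. Hence $w$ ends in $\dashv$, and $w=c_n$. But from $c_n$, without deletions, the system simulates $M$ faithfully and rule 2 never applies. This contradiction proves the claim.

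Let $\mathbf S=\{A,B,\vdash,\dashv,s_0,\Box\}$. Let $Q_0$ be a guarded OMQ over $\mathbf S$ for the path query of $\{c_n\mid n\ge0\}$, and let $Q$ be $Q_{\mathcal R}$ with its data schema restricted to $\mathbf S$. By considering databases that consist of one path, we see that $Q_0\subseteq Q$ iff $L$ contains every $c_n$. This holds iff $M$ visits infinitely many cells.

If an equivalent of $Q$ could be computed in one of the four languages, then containment for that language would decide whether $Q_0\subseteq Q$. ∎

Together with Theorem 6, this shows that the size of the smallest guarded equivalent of $Q^+$ has no computable bound.

## 6. Languages with Undecidable Containment

### 6.1 Linear Datalog

A Datalog program is *linear* if each rule body has at most one intensional atom.

**Theorem 10.** *Evaluation is undecidable for OMQs whose completion is expressible by a linear Datalog program with predicates of arity at most two. This holds on a fixed database.*

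*Proof.* An instance of Post's correspondence problem consists of morphisms $g,h:I^*\to\{0,1\}^*$. It is solvable if $g(u)=h(u)$ for some nonempty $u$. Write $w^R$ for the reversal of $w$. Consider the non-lossy system with start word $Z$ and the following rules, where $i\in I$, $a,b\in\{0,1\}$ and $a\neq b$:
$$Z\Rightarrow X\mid Y,\qquad X\Rightarrow g(i)\,X\,h(i)^R\mid g(i)\,\#\,h(i)^R,\qquad Y\Rightarrow aYa\mid aWb\mid aU\mid Va,$$
$$W\Rightarrow aW\mid Wa\mid\#,\qquad U\Rightarrow aU\mid\#,\qquad V\Rightarrow Va\mid\#,$$
$$a\#a\Rightarrow\#,\qquad\#\Rightarrow a\#a.$$

The first two lines form a linear grammar. Its sentential forms that contain a nonterminal contain no $\#$, and they form a linear language $K$. From $Y$ it generates $N=\{x\#y^R\mid x,y\in\{0,1\}^*,\ x\ne y\}$. From $X$ it generates the words $g(u)\#h(u)^R$ with $u$ nonempty.

The last two rules preserve $N$, and they connect all words $x\#x^R$ with each other. So the set $L$ of reachable words is $K\cup N$ if the instance is unsolvable, and $K\cup\{0,1\}^*\#\{0,1\}^*$ otherwise.

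In both cases $L$ is linear, and a linear grammar for it gives a program for $P_L$ of the required kind. By Lemma 8, the database $\{A(c),\#(c,d),B(d)\}$ satisfies the OMQ iff $\#\in L$. This holds iff the instance is solvable. ∎

### 6.2 Monadic Second-Order Logic

Path rules cannot give the same result for MSO. If $P_L$ is MSO-definable, then $L$ is regular and Theorem 2 applies. A different construction is needed.

**Theorem 11.** *Evaluation is undecidable for OMQs whose completion is definable in MSO. This holds on a fixed database.*

The proof is in the appendix, and the idea is as follows. Using $\Sigma_{\mathrm{pt}}$, the chase generates all finite sets of points. It writes each set down as a list and checks whether the list encodes a model of a given first-order sentence. Lists of fresh elements were used in a similar way by Rudolph and Thomazo [18].

The difficulty is that the database may contain a corrupt, half-finished list. If the chase could continue this list with fresh points, the outcome would depend on an arbitrary computation. We therefore fix the set of available points before a list is started. A list that starts in the database can then mention only database elements, and MSO can guess these.

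In Theorems 10 and 11, containment in an unsatisfiable guarded OMQ is undecidable as well. It suffices to restrict the data schema to $\{A,B,\#\}$ and to $\{\mathit{Pt}\}$, respectively. Rewritings cannot be computed either, since they would decide evaluation. This completes Table 1.

## 7. Conclusions

Containment of guarded OMQs decides evaluation under arbitrary constant-free tgds, provided that the completion of the OMQ is equivalent to a guarded one. The same holds for three larger languages. Unlike in the case of UCQs, the equivalent query cannot in general be found.

One natural case remains open. Neither Datalog nor MSO expressibility suffices for decidability, and we do not know whether the two together do. This intersection is studied in [6]. By Proposition 4, a recursive enumeration of it by equivalent pairs of programs and sentences would give a positive answer.

## References

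1. J.-F. Baget, M. Leclère, M.-L. Mugnier, E. Salvat. On rules with existential variables: Walking the decidability line. *Artif. Intell.*, 2011.
2. V. Bárány, M. Benedikt, B. ten Cate. Rewriting guarded negation queries. *MFCS*, 2013.
3. P. Barceló, G. Berger, A. Pieris. Containment for rule-based ontology-mediated queries. arXiv:1703.07994, 2017.
4. A. Barsukov, M. Pinsker, J. Rydval. Containment for guarded monotone strict NP. *ICALP*, 2025.
5. M. Bienvenu, B. ten Cate, C. Lutz, F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM TODS*, 2014.
6. M. Bodirsky, S. Knäuer, S. Rudolph. Datalog-expressibility for monadic and guarded second-order logic. *ICALP*, 2021.
7. E. Börger, E. Grädel, Y. Gurevich. *The Classical Decision Problem*. Springer, 1997.
8. P. Bourhis, M. Krötzsch, S. Rudolph. Reasonable highly expressive query languages. *IJCAI*, 2015. See also arXiv:1406.7801.
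9. D. Carral, L. Larroque, M. Thomazo. Ontology-based query answering over Datalog-expressible rule sets is undecidable. *KR*, 2024.
10. B. Courcelle, J. Engelfriet. *Graph Structure and Monadic Second-Order Logic*. Cambridge University Press, 2012.
11. T. Feller, T. S. Lyon, P. Ostropolski-Nalewaja, S. Rudolph. Finite-cliquewidth sets of existential rules. *ICDT*, 2023.
12. L. H. Haines. On free monoids partially ordered by embedding. *J. Combin. Theory*, 1969.
13. M. König, M. Leclère, M.-L. Mugnier, M. Thomazo. Sound, complete and minimal UCQ-rewriting for existential rules. *Semantic Web*, 2015.
14. J. Leroux. Vector addition system reachability problem: A short self-contained proof. *POPL*, 2011.
15. R. Mayr. Undecidable problems in unreliable computations. *Theor. Comput. Sci.*, 2003.
16. J. Pachl. Protocol description and analysis based on a state transition model with channel expressions. *PSTV*, 1987.
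17. B. Rossman. Homomorphism preservation theorems. *J. ACM*, 2008.
18. S. Rudolph, M. Thomazo. Characterization of the expressivity of existential rule queries. *IJCAI*, 2015.

## Appendix

### Proof of Proposition 7

An *$i$-walk* is a nonempty directed walk along facts with predicate $\le_i$ or $<_i$. It is *strict* if it uses a $<_i$-fact. A database is *faulty* if it has a closed strict $i$-walk for some $i$.

Consider the effect of a chase step on $i$-walks. Rule (P1) adds no edge. Rule (P2) adds an element with no outgoing edge. Rule (P3) adds only a non-strict detour from $u_i$ to $v$ and back. An edge added by (P4) can be replaced by one or two old edges without losing strictness.

So no step makes a database faulty. Moreover, a match of $q_{\mathrm{err}}$ is a fault, and (P4) derives $q_{\mathrm{err}}$ from every fault. By Lemma 1, the OMQ holds exactly in the faulty databases. The same inspection gives the following for elements $a,b$ of a database $D$.

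> $(*)$ The chase of $D$ contains $a<_ib$ iff $D$ has a strict $i$-walk from $a$ to $b$. It contains $a\le_ib$ iff $D$ has an $i$-walk from $a$ to $b$, or $a=b$ and $\mathit{Pt}(a)\in D$. It contains $\mathit{Pt}(a)$ iff $D$ does.

Being faulty is a union of conjunctive regular path queries, so it is expressible in $\mathbb{GQ}^+$. It is not a UCQ, because a directed $<_1$-cycle of any length is faulty while its proper subsets are not.

Now take any model of $\Sigma_{\mathrm{pt}}$. Rules (P1) and (P2) give points $p_0,p_1,\dots$ with $p_j<_ip_{j+1}$ for all $i$ and $j$. For $\bar n\in\mathbb N^3$, let $e(\bar n)$ be a witness of (P3) for $p_{n_1},p_{n_2},p_{n_3}$. Rules (P4) yield:

> $(**)$ If $n_i<m_i$, then $e(\bar n)<_ie(\bar m)$. If $n_i\le m_i$, then $e(\bar n)\le_ie(\bar m)$.

In a countermodel, $x<_iy$ and $y\le_ix$ exclude each other. Hence $e(\bar n)<_ie(\bar m)$ holds exactly when $n_i<m_i$. A fixed first-order formula therefore defines the $k\times k$ grid in the substructure induced by the points $e(a,b,0)$ with $a,b<k$.

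Bounded clique-width is preserved by induced substructures and first-order interpretations, and grids have unbounded clique-width [10]. So the countermodel has infinite clique-width. The points $p_j$ are distinct and pairwise adjacent, so it also has infinite treewidth. ∎

### Proof of Theorem 11

By Trakhtenbrot's theorem [7], it is undecidable whether an equality-free first-order sentence $\eta$ over one binary predicate $E$ has a finite model. From $\eta$ we construct an OMQ $Q_\eta$ whose data schema contains all its predicates.

**Step 1: A positive sentence.** Write $x\sim_iy$ for $\neg(x<_iy)\wedge\neg(y<_ix)$, and $\mathit{vert}(x)$ for $\neg\exists y\,(y<_3x)$. Obtain $\eta^*$ from $\eta$ by relativizing quantifiers to $\mathit{vert}$, replacing $E(x,y)$ by
$$\exists w\,(\neg\mathit{vert}(w)\wedge w\sim_1x\wedge w\sim_2y),$$
and adding the conjunct $\exists x\,\mathit{vert}(x)$. Every finite model of $\eta^*$ defines a finite model of $\eta$.

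Put $\eta^*$ in negation normal form and replace each $\neg(x<_iy)$ by $y\le_ix$. Add the conjunct $\forall x\forall y\,\bigwedge_i(x<_iy\vee y\le_ix)$. Write the result as
$$\theta=\mathsf Q_1x_1\cdots\mathsf Q_mx_m\ \theta_0,$$
where $\theta_0$ is a disjunction of conjunctions of atoms. By adding a dummy variable, we may assume $\mathsf Q_1=\exists$, so that $\theta$ fails on the empty set. The sentence has two properties.

(a) *If $\eta$ has a finite model, then $\theta$ holds in a finite subset of $\mathbb N^3$, where $<_i$ and $\le_i$ compare $i$-th coordinates.* Number the elements of the model. Take the points $(j,j,0)$ for all elements $j$, and $(j,k,1)$ for all edges $(j,k)$.

(b) *If $\theta$ holds in a finite structure in which $x<_iy$ and $y\le_ix$ never hold together, then $\eta$ has a finite model.* By the added conjunct, the two atoms are complementary in this structure. So it satisfies $\eta^*$.

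**Step 2: The OMQ.** The ontology consists of $\Sigma_{\mathrm{pt}}$ and three further groups of rules. The first group builds finite sets of points:
$$\top\to\exists g\,\mathit{Set}(g),\qquad\mathit{In}(u,g),\mathit{Sub}(g,g')\to\mathit{In}(u,g'),$$
$$\mathit{Set}(g),\mathit{Pt}(u)\to\exists g'\,\big(\mathit{Set}(g')\wedge\mathit{Sub}(g,g')\wedge\mathit{In}(u,g')\big).$$

The second group builds lists of members of a fixed set $g$:

- (L1) $\mathit{Set}(g)\to\exists r\,\big(\mathit{List}(r,g)\wedge\mathit{Nil}(r)\big)$.
- (L2) $\mathit{List}(r,g),\mathit{In}(u,g)\to\exists r'\,\big(\mathit{List}(r',g)\wedge\mathit{Cons}(r',u,r)\big)$.

The third group evaluates $\theta$ on a list $r$. We write $\mathit{Pt}(\bar x)$ for the conjunction of the atoms $\mathit{Pt}(x)$ with $x$ in $\bar x$. For each disjunct $\delta$ of $\theta_0$, with $\bar x=x_1,\dots,x_m$, we have
$$\mathit{List}(r,g),\mathit{Pt}(\bar x),\delta\to V_m(r,\bar x).$$
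Now let $0\le j<m$ and $\bar x=x_1,\dots,x_j$. If $\mathsf Q_{j+1}=\exists$, we have
$$\mathit{Cons}(s,y,s'),V_{j+1}(r,\bar x,y)\to W_j(r,s,\bar x),$$
$$\mathit{Cons}(s,y,s'),W_j(r,s',\bar x)\to W_j(r,s,\bar x).$$
If $\mathsf Q_{j+1}=\forall$, we have
$$\mathit{List}(r,g),\mathit{Pt}(\bar x),\mathit{Nil}(s)\to W_j(r,s,\bar x),$$
$$\mathit{Cons}(s,y,s'),V_{j+1}(r,\bar x,y),W_j(r,s',\bar x)\to W_j(r,s,\bar x).$$
In both cases we add $W_j(r,r,\bar x)\to V_j(r,\bar x)$.

The query is $q_{\mathrm{err}}\vee\exists r\,V_0(r)$. The new rules derive no predicate of $\Sigma_{\mathrm{pt}}$. So $(*)$ remains valid, and $q_{\mathrm{err}}$ is entailed exactly by the faulty databases.

**Step 3: Lists in the chase.** Fix a database $D$. Call its elements *old*, and the other elements of its chase *new*. A $\mathit{List}$-, $\mathit{Nil}$- or $\mathit{Cons}$-atom with an old first argument belongs to $D$. So does a $\mathit{Sub}$-atom with an old second argument.

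Hence, for old $g$, the chase contains $\mathit{In}(u,g)$ iff $D$ contains a fact $\mathit{In}(u,g_0)$ and a possibly empty $\mathit{Sub}$-walk from $g_0$ to $g$. In particular, the set $\mathit{mem}(g)$ of these $u$ consists of old elements and is MSO-definable in $D$.

An element created by (L2) is the first argument of exactly one $\mathit{Cons}$-atom, and it does not satisfy $\mathit{Nil}$. An element created by (L1) satisfies $\mathit{Nil}$ and is the first argument of no $\mathit{Cons}$-atom. Let $r$ be created by (L1) or (L2). Follow the $\mathit{Cons}$-atoms from $r$ until reaching an element $b(r)$ that is old or was created by (L1). Let $F(r)$ be the finite set of middle arguments passed on the way. Call $r$ *clean* if $b(r)$ is new, and *dirty* otherwise.

Rule (L2) keeps $g$ fixed. So the pairs $(b(r),F(r))$ for dirty $r$ are exactly the pairs $(b,F)$ such that
$$\mathit{List}(b,g)\in D\quad\text{and}\quad\emptyset\ne F\subseteq\mathit{mem}(g)\qquad\text{for some }g.\tag{1}$$

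The first argument of a $V_j$- or $W_j$-atom is old, clean or dirty. Indeed, the rules either preserve it or take it from a $\mathit{List}$-atom.

Let $r$ be clean. No fact of $D$ mentions $r$, and the rules for $W_j(r,r,\bar x)$ run through exactly the elements of $F(r)$. By downward induction on $j$, the atom $V_j(r,\bar a)$ implies that $\mathsf Q_{j+1}x_{j+1}\cdots\mathsf Q_mx_m\,\theta_0$ holds at $\bar a$ in the chase, with quantifiers ranging over $F(r)$. The converse holds if $\bar a$ and $F(r)$ consist of $\mathit{Pt}$-elements.

**Step 4: Old and dirty lists are MSO-definable.** Represent an old $r$ by itself, and a dirty $r$ by the parameters $(b(r),F(r))$. We show by downward induction on $j$ that, for old $\bar a$, the presence of $V_j(r,\bar a)$ in the chase is defined in $D$ by an MSO formula in $\bar a$ and these parameters. There is one formula for old $r$ and one for dirty $r$.

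The condition $\exists g\,\mathit{List}(r,g)$ is true for dirty $r$, and is read from $D$ for old $r$. Facts of $D$ with predicate $V_j$ or $W_j$ matter only for old $r$. The case $j=m$ thus follows from $(*)$.

Let $j<m$, and let $X$ be the set of old $s$ such that the chase contains $W_j(r,s,\bar a)$. This is the least set that contains every $s$ with $W_j(r,s,\bar a)\in D$ and is closed under the two rules for $W_j$. For old $s$, these rules use only $\mathit{Cons}$- and $\mathit{Nil}$-facts of $D$. So their variables $y$ and $s'$ take old values, and the atoms $V_{j+1}(r,\bar a,y)$ that they need are definable by induction. Therefore $X$ is an MSO-definable least fixpoint.

For old $r$, the chase contains $V_j(r,\bar a)$ iff this atom is in $D$ or $r\in X$. For dirty $r$, it contains $V_j(r,\bar a)$ iff

- $b(r)\in X$ or $V_{j+1}(r,\bar a,y)$ holds for some $y\in F(r)$, in the case $\mathsf Q_{j+1}=\exists$;
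- $b(r)\in X$ and $V_{j+1}(r,\bar a,y)$ holds for all $y\in F(r)$, in the case $\mathsf Q_{j+1}=\forall$.

This completes the induction. By quantifying over old elements and over the pairs in (1), we obtain an MSO sentence $\xi$ that holds in $D$ iff the chase contains $V_0(r)$ for an old or dirty $r$.

**Step 5: Conclusion.** Suppose that $\eta$ has a finite model. The sentence $\theta$ is positive, so it is preserved under surjective homomorphisms. By (a) and $(**)$, the chase of any database contains a finite set $F$ of $\mathit{Pt}$-elements on which $\theta$ holds. The first two groups of rules create a clean $r$ with $F(r)=F$. By Step 3, the chase contains $V_0(r)$. Hence $Q_\eta$ holds in every database, and is MSO-definable.

Suppose that $\eta$ has no finite model. If $D$ is not faulty, then $x<_iy$ and $y\le_ix$ never hold together in its chase. By (b) and Step 3, no clean $r$ satisfies $V_0$. Hence $D\models Q_\eta$ iff $D$ is faulty or $D\models\xi$. This is again MSO-definable.

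Finally, a database that consists of $\mathit{Pt}$-facts is not faulty. It has no dirty lists, and no $V_0$-atom is derived for an old element. Thus the fixed database $\{\mathit{Pt}(c)\}$ satisfies $Q_\eta$ iff $\eta$ has a finite model. ∎
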